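# Minimax Theory for Closed-Loop Optogenetics: Unpredictable Availability Breaks the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential excursion effects compare sequences of treatment opportunities in closed-loop experiments, where a subject can be stimulated only when it is available. A window of $\Gamma$ timepoints has $2^\Gamma$ such sequences, and the variance of inverse probability weighting grows exponentially with $\Gamma$. We ask how many subjects are needed to estimate all of these effects in mean square, assuming only that the outcome is bounded. The answer is governed by how well availability can be predicted. Suppose that, at all but $s$ of the available timepoints, the probability of availability given earlier availability and treatment is at most $\delta<1$. We show that 1) interactions among opportunities decay geometrically beyond order $s$; 2) for fixed $\delta$ and $\varepsilon$, mean squared error $\varepsilon$ takes $2^s\Gamma^{\log(1/\varepsilon)/\log(1/\delta)+O(1)}$ subjects, which is polynomial exactly when $s=O(\log\Gamma)$; 3) for $s=0$, fair-coin randomization with an explicit clipped estimator is minimax among all adaptive designs and estimators, at every sample size and window length, within a factor $360/(1-\delta)^2$; and 4) for $s=0$, ordinary weighting loses an exponential factor until the sample size reaches about $(4/\delta)^{\delta\Gamma/(1+\delta)}$. Treatment may affect later availability, and no Markov, mixing or washout condition is used.

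*Keywords:* marginal structural models, excursion effects, availability, curse of horizon, minimax estimation, Fourier analysis

## 1 Introduction

In a closed-loop optogenetics experiment, a laser may be fired only when the animal meets a behavioral criterion, such as adopting a target pose. At each timepoint $t$ one records an availability indicator $I_t$ and a treatment $A_t\le I_t$. Fixed treatment sequences cannot be evaluated in such a design. Loewinger, Levis and Pereira (2024) therefore study sequences of *opportunities*: at each of the $\Gamma$ timepoints before the outcome, a regime either withholds treatment or treats if the animal is available. Contrasts of mean outcomes under two such regimes are *sequential excursion effects*.

These authors summarize the $2^\Gamma$ means with a working model, which they fit by inverse probability weighting (IPW), and they report that $2\le\Gamma\le5$ works well in practice. Longer windows appear to force a choice between a small model, which may miss the effects of interest, and a saturated model, whose variance is exponential in $\Gamma$. In open-loop experiments, where $I_t\equiv1$, this curse of horizon is unavoidable.

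We ask whether it is unavoidable in closed-loop experiments. An opportunity matters only if the animal happens to be available for it. If the experimenter cannot foresee when this will happen, no regime can reliably deliver an intricate pattern of pulses. The mean outcome should then be a simple function of the regime, even if the animal's response to the pulses it receives is arbitrarily complex.

To make this precise, we (1) derive a sharp bound on high-order interactions from a condition on availability alone, (2) determine the minimax risk at every sample size when no timepoint is predictable, (3) show that the number of *predictable* available timepoints replaces $\Gamma$ in the exponent of the sample complexity, and (4) give a design that extends the polynomial guarantee to every dose level.

Section 2 gives notation and reviews earlier work. Section 3 describes the structure of the estimands, and Section 4 contains the minimax results. Section 5 gives a numerical illustration, Section 6 treats design, and Section 7 concludes. Proofs are in the Appendices.

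## 2 Preliminaries

### 2.1 Notation, Designs and Terminology

**Notation.** We label the timepoints of one window by $[\Gamma]=\{1,\dots,\Gamma\}$. The history $H_t$ contains everything recorded before the decision at $t$, including $I_t$ and all data from before the window. The outcome $Y\in[-1,1]$ is measured after $A_\Gamma$. A *system* consists of the law of $H_1$, the laws of $H_{t+1}$ given $(H_t,A_t)$, and the law of $Y$ given $(H_\Gamma,A_\Gamma)$. The protocol before the window is thus part of the system.

For $z\in\{-1,1\}^\Gamma$, regime $z$ sets $A_t=I_t$ if $z_t=1$ and $A_t=0$ otherwise. It induces a law $\mathbb P_z$, and we call
$$\mu(z)=\mathbb E_z[Y]$$
the *response surface*. Under consistency and sequential randomization, $\mu(z)$ is the counterfactual mean of Loewinger et al. (2024), and their effects are the differences $\mu(z)-\mu(z')$.

We measure error by $\|f\|^2=2^{-\Gamma}\sum_zf(z)^2$, the norm in their projection parameter with a constant weight function. The squared error of $\hat\mu(z)-\hat\mu(z')$, averaged over all pairs, is at most $2\|\hat\mu-\mu\|^2$.

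**Designs.** A *design* runs $n$ independent subjects one after another. It chooses each $A_t\le I_t$ using any data seen so far and any external randomness. The *fair design* treats with probability $1/2$ at each available timepoint. We write $\mathbb P$ for its single-subject law and $\mathbb P_n$ for a sample average. Put
$$W_t=I_t(2A_t-1),\qquad W=(W_1,\dots,W_\Gamma),\qquad N=\sum_tI_t,$$
and write $x_S=\prod_{t\in S}x_t$ for any vector $x$ and $S\subseteq[\Gamma]$. The inverse probability weight of regime $z$ is $d\mathbb P_z/d\mathbb P=\prod_t(1+z_tW_t)$. Expanding the product gives the saturated model
$$\mu(z)=\sum_{S\subseteq[\Gamma]}\beta_Sz_S,\qquad \beta_S=\mathbb E[YW_S].\tag{1}$$
The functions $z_S$ are orthonormal, and $\beta_S$ is an interaction of order $|S|$.

**Predictability.** Let
$$\lambda_t=\mathbb P(I_t=1\mid W_1,\dots,W_{t-1}).$$
By the form of the weight, the functions $\lambda_t$ and $g(W)=\mathbb E[Y\mid W]$ are the same under every regime. Fix $\delta\in(0,1)$ and call timepoint $t$ *predictable* if $\lambda_t>\delta$. For an integer $0\le s\le\Gamma$, let $\mathcal P(\delta,s)$ be the class of systems with
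$$\sum_tI_t\,\mathbf 1(\lambda_t>\delta)\le s\quad\text{almost surely.}$$
The predictable timepoints may be random and unknown. The class $\mathcal P(\delta,0)$ consists of the systems with $\lambda_t\le\delta$ for all $t$. Open-loop experiments have $s=\Gamma$.

The condition involves only the observed record $W$. It allows feedback from treatment to availability, refractory periods, and hidden states with unlimited memory. Our target is the minimax risk
$$\mathcal R_n(\delta,s)=\inf_{\text{design},\,\hat\mu}\ \sup_{\mathcal P(\delta,s)}\mathbb E\|\hat\mu-\mu\|^2 .$$

### 2.2 Background and Relevant Literature

Sequential excursion effects combine history-restricted marginal structural models (Neugebauer et al., 2007) with the availability indicators of Boruvka et al. (2018). The theory in Loewinger et al. (2024) holds $\Gamma$ and the working model fixed as $n$ grows.

For a single policy in a history-dependent system, efficiency bounds can be exponential in the horizon (Jiang and Li, 2016; Kallus and Uehara, 2020). Known remedies impose Markov or mixing structure (Hu and Wager, 2023) or restrict attention to infinitesimal policy changes (Lai and Wager, 2026). We keep deterministic regimes and unrestricted outcome dynamics, and average the error over regimes.

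Work on factorial experiments usually *assumes* that interactions are sparse or of bounded order (Agarwal et al., 2023; Shyamal et al., 2025). Under bounded order, Shyamal et al. show that treatment probability $1/2$ is nearly optimal among product designs for least squares.

Estimation by truncating (1) is the low-degree algorithm of Linial et al. (1993). Biau (2026) proves that it is rate optimal for regression on the cube under a first-order Sobolev constraint, when the resolvable degree $k$ is large but well below the dimension. The rate there is $1/k$. Here the smoothness is a consequence of the closed loop and gives $\delta^k$. Lower bounds for that regression problem do not transfer, since our analyst also sees availability and may adapt the design.

For independent availability, Theorem 3.1(i) below is a standard calculation with random restrictions (O'Donnell, 2014). It is also related to the inequality of Schramm and Steif (2010), which bounds the level-$k$ Fourier weight of a function by $k\delta$ times its squared norm when an algorithm computing it reads each bit with *marginal* probability at most $\delta$.

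Finally, clipping importance weights is classical (Ionides, 2008). Ma et al. (2022) find the minimax risk at all sample sizes for one policy in a multi-armed bandit with a known logging policy. Theorem 4.1 is a result of that kind for $2^\Gamma$ regimes at once, with unknown dynamics and an optimized design. To our knowledge, the minimax risk for the response surface has not been studied before.

## 3 Structure of the Estimands

The first result says that unpredictable availability forces a hierarchy among interactions.

**Theorem 3.1.** *(i) Every system in $\mathcal P(\delta,0)$ satisfies*
$$\sum_{S\ne\emptyset}\delta^{-|S|}\beta_S^2\le\operatorname{Var}(Y).$$
*Equality holds if $\lambda_t\equiv\delta$ and $Y$ is a linear combination of the $W_S$.*

*(ii) Every system in $\mathcal P(\delta,s)$ satisfies $\sum_{|S|\ge s+k}\beta_S^2\le\delta^k/(1-\delta)$ for all $k\ge1$.*

Neither bound depends on $\Gamma$. Part (i) limits how much sequences can reveal beyond single timepoints. Indeed,
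$$2\beta_{\{t\}}=\mathbb P(I_t=1)\,\big\{\mathbb E[Y\mid I_t=1,A_t=1]-\mathbb E[Y\mid I_t=1,A_t=0]\big\},$$
which is a lagged effect of Boruvka et al. (2018) multiplied by the probability of availability. The additive surface built from these effects is within $\delta\operatorname{sd}(Y)$ of $\mu$.

Part (i) also gives a first estimator. Use $\mathbb P_n[YW_S]$ for $|S|<k$, and set the other coefficients to zero. Since $\mathbb E[W_S^2]\le\delta^{|S|}$, the risk over $\mathcal P(\delta,0)$ is at most
$$\delta^k+\frac{\Lambda_k}{n},\qquad \Lambda_k=\sum_{l<k}\binom\Gamma l\delta^l\le(1+\delta\Gamma)^{k-1}.\tag{2}$$

Keeping all coefficients gives the saturated Horvitz–Thompson IPW estimator. Its risk is $(\mathbb E[Y^22^N]-\|\mu\|^2)/n$, with maximum $(1+\delta)^\Gamma/n$ over $\mathcal P(\delta,0)$. The maximum is attained when $\lambda_t\equiv\delta$ and $Y$ is an independent fair sign. All outcome regressions vanish in that system, so augmentation with the true regressions does not lower the risk.

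## 4 Estimation and Minimax Risk

### 4.1 Systems without Predictable Timepoints

A subject who is available $N$ times contributes to $\binom Nk$ interactions of order $k$. We propose to clip the Euclidean length of this contribution, separately for each order:
$$\hat\beta_S=\mathbb P_n\left[YW_S\min\left\{1,\ L_k\binom Nk^{-1/2}\right\}\right]\quad(|S|=k),\qquad\hat\mu(z)=\sum_S\hat\beta_Sz_S.\tag{3}$$
The summand is zero when $N<k$. With $M\sim\mathrm{Binomial}(\Gamma,\delta)$, choose $L_k$ to attain
$$r_k=\min_{L\ge0}\left\{\binom\Gamma k^{-1}\left(\mathbb E\left[\binom Mk^{1/2}-L\right]_+\right)^2+\frac1n\,\mathbb E\min\left\{\binom Mk,L^2\right\}\right\},\tag{4}$$
and put $\rho_n=\sum_{k=0}^\Gamma r_k$. The thresholds depend only on $(n,\Gamma,\delta)$, so no model of availability is fitted.

Evaluating $\hat\mu(z)$ takes $O(n\Gamma^2)$ operations, because $\sum_{|S|=k}z_SW_S$ is the coefficient of $x^k$ in $\prod_t(1+xz_tW_t)$.

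**Theorem 4.1.** *For all $n\ge1$, $\Gamma\ge1$ and $\delta\in(0,1)$,*
$$\frac{(1-\delta)^2}{360}\,\rho_n\ \le\ \mathcal R_n(\delta,0)\ \le\ \rho_n.$$
*The fair design with estimator (3) achieves the upper bound. The lower bound holds even if $Y$ is binary and availability is known to be i.i.d. Bernoulli$(\delta)$ and unaffected by treatment.*

Thus, for fixed $\delta$, unknown feedback costs at most a constant factor, and adaptive randomization gains at most a constant factor. The next result evaluates the risk at polynomial and exponential sample sizes. We write $\mathrm{Ent}$ for binary entropy and $\mathrm{KL}$ for Kullback–Leibler divergence, with natural logarithms.

**Corollary 4.2.** *Fix $\delta$ and let $\Gamma\to\infty$.*

*(i) If $k\ge1$ is fixed, $n/\Gamma^{k-1}\to\infty$ and $n/\Gamma^k\to0$, then every limit point of $\mathcal R_n(\delta,0)$ lies in $[\delta^k/e,\ \delta^k]$.*

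*(ii) If $\Gamma^{-1}\log n\to\alpha<\infty$, then, with $\pi=(\delta,\delta,1-\delta)/(1+\delta)$,*
$$\frac1\Gamma\log\frac{(1+\delta)^\Gamma/n}{\mathcal R_n(\delta,0)}\to\min_{0\le y\le x\le1}\Big\{\mathrm{KL}\big((y,x-y,1-x)\,\|\,\pi\big)+\big[\mathrm{Ent}(y)+\mathrm{KL}(x\|\delta)-\alpha\big]_+\Big\}.$$
*This limit is zero if and only if $\alpha\ge\frac{\delta}{1+\delta}\log\frac4\delta$.*

Part (i) describes a staircase, in which each further power of $\Gamma$ in the sample size buys one power of $\delta$ in the risk. Similar staircases occur in high-dimensional kernel regression (Ghorbani et al., 2021). Part (ii) locates the sample size below which saturated IPW is exponentially suboptimal.

The upper bound also covers consecutive disjoint windows from one animal. Suppose that, given the history before window $i$, the system in that window belongs to $\mathcal P(\delta,0)$ and has surface $\mu_i$. Then
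$$\mathbb E\Big\|\hat\mu-\frac1n\sum_{i=1}^n\mu_i\Big\|^2\le2\rho_n,\tag{5}$$
with no stationarity assumption.

### 4.2 Systems with Predictable Timepoints

In general the exponential cost depends on $s$ alone, and the analyst need not know which timepoints are predictable.

**Theorem 4.3.** *Let $1\le k\le\Gamma-s$ and $M\sim\mathrm{Binomial}(\Gamma-s,\delta)$. Then*
$$\frac1e\cdot\frac{\big(\mathbb E\binom Mk^{1/2}\big)^2}{\binom{\Gamma-s}k+2^{-s}n}\ \le\ \mathcal R_n(\delta,s)\ \le\ \frac{\delta^k}{1-\delta}+10\sqrt{\frac{2^s\,\Gamma\Lambda_k}{n}}.$$
*The upper bound uses the fair design. In particular, fix $\delta$ and $k$, and let $\Gamma\to\infty$ with $s\le\Gamma/2$. Then*
$$\frac n{2^s\Gamma^k}\to0\ \Longrightarrow\ \liminf\mathcal R_n\ge\frac{\delta^k}e,\qquad\quad\frac n{2^s\Gamma^k}\to\infty\ \Longrightarrow\ \limsup\mathcal R_n\le\frac{\delta^k}{1-\delta}.$$

Hence, for each small fixed $\varepsilon$, all large $\Gamma$ and $s\le\Gamma/2$, the least sample size giving risk $\varepsilon$ is
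$$2^s\,\Gamma^{\log(1/\varepsilon)/\log(1/\delta)+O(1)},$$
where the $O(1)$ term is bounded in terms of $\delta$ alone. The classes increase with $s$. It follows that *polynomially many subjects suffice for every fixed accuracy if and only if $s=O(\log\Gamma)$.*

The proof views the predictable timepoints as queries to the regime. It approximates $\mu$ by an average of decision trees of depth $s$, with low-degree polynomials at their leaves.

### 4.3 Limits of the Guarantees

Both the averaging over regimes and the conditioning in $\lambda_t$ are needed.

**Proposition 4.4.** *(i) Let $M\sim\mathrm{Binomial}(\Gamma,\delta)$. Under the fair design, for every regime $z$, integer $m\ge0$ and estimator,*
$$\sup_{\mathcal P(\delta,0)}\mathbb E\{\hat\mu(z)-\mu(z)\}^2\ge\Pr(M\ge m)^2(1-n2^{-m}).$$

*(ii) Over the systems that satisfy only $\mathbb P(I_t=1)\le\delta$ for all $t$, the minimax risk is at least $\delta^2/\{e(1+n2^{-\Gamma})\}$.*

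By (i), a worst-case guarantee for one named regime requires at least $2^{(\delta-o(1))\Gamma}$ subjects under the fair design. Yet in each system of $\mathcal P(\delta,0)$, polynomially many subjects handle all but a small fraction of regimes. By (ii), availability that is merely rare does not remove the curse.

## 5 Numerical Illustration

Take $\delta=0.1$ and $s=0$, and require worst-case risk $0.002$. The table compares the sample size needed by saturated IPW with the size that suffices by (2) with $k=3$. The entries are evaluations of the formulas in Section 3.

| $\Gamma$ | 20 | 50 | 100 | 200 | 400 |
|---|---|---|---|---|---|
| Saturated IPW | $3.4\times10^3$ | $5.9\times10^4$ | $6.9\times10^6$ | $9.5\times10^{10}$ | $1.8\times10^{19}$ |
| Orders $0,1,2$ | $4.9\times10^3$ | $1.8\times10^4$ | $6.1\times10^4$ | $2.2\times10^5$ | $8.4\times10^5$ |

Truncation pays once a window typically contains several available timepoints. At $\Gamma=400$ with $\lambda_t\equiv0.1$, a subject follows a given regime with probability $0.95^{400}$. At the smaller sample size, only about $0.1\%$ of regimes are then followed by anyone. For comparison, Lemma C.1 shows that an open-loop experiment needs more than $180\cdot2^\Gamma$ subjects for the same worst-case risk.

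## 6 Proposals for Closed-Loop Designs

Theorem 4.1 supports the advice of Loewinger et al. (2024) to treat with probability $1/2$ when regimes are weighted equally. In a long window, however, equal weights concentrate on doses near $\Gamma/2$, whereas a dose-response study also concerns low and high doses.

For $p\in(0,1)$, let $h_p$ be the law of independent signs that equal $1$ with probability $p$. Put $\|f\|_{(p)}^2=\sum_zh_p(z)f(z)^2$. In the *random-rate design*, each subject independently draws $Q$ uniformly from $(0,1)$, draws $Z\sim h_Q$, and follows regime $Z$. The whole of $Z$ is recorded. This is a temporal analogue of a randomized saturation design (Baird et al., 2018).

**Proposition 6.1.** *(i) Under the random-rate design, for every $p\in(0,1)$ and $k\ge1$, there is an estimator with*
$$\sup_{\mathcal P(\delta,0)}\mathbb E\|\hat\mu-\mu\|_{(p)}^2\le\delta^k+(\Gamma+1)\Lambda_k/n.$$

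*(ii) Fix $\delta$ and $p\neq p_0$. If available subjects are treated with constant probability $p_0$, the minimax risk over $\mathcal P(\delta,0)$ in $\|\cdot\|_{(p)}^2$ tends to $1$ whenever $n=o(e^{\delta\Gamma(p-p_0)^2/4})$.*

For long windows, we therefore suggest drawing the treatment probability at random when several dose levels are of interest. We also suggest reporting how well $I_t$ can be predicted from the record of availability and stimulation. By Theorem 3.1, a bound on $\lambda_t$ limits the approximation error of a low-order working model before any outcome is examined.

## 7 Discussion

Closed loops prevent the evaluation of fixed treatment sequences, but they also regularize the effects that remain identifiable. For the response surface, only the predictable available timepoints carry an exponential cost.

This has a consequence for interpretation. The contrasts are easy to estimate because unpredictable availability attenuates complex responses. A nearly additive surface is therefore weak evidence that the animal responds additively to the pulses it receives.

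Our guarantees concern absolute error, and we have not optimized the constant in Theorem 4.1. For $s>0$, the bounds locate the risk only to within one step of the staircase, and the estimator aggregates over a class too large for practical use. An efficient estimator for that case, and an analogue of (4), remain open.

## Appendix A: Proof of the Effect Hierarchy

We first remove feedback by a coupling.

**Lemma A.1.** *For a system in $\mathcal P(\delta,0)$, one can construct $W$, with its law under $\mathbb P$, together with $\widetilde W_t=\widetilde I_tZ_t$, so that the following hold. The $\widetilde I_t\sim\mathrm{Bernoulli}(\delta)$ and the fair signs $Z_t$ are all independent, $I_t\le\widetilde I_t$, and $\mathbb E[\widetilde W_S\mid W]=W_S$ for all $S$.*

*Proof.* Take independent uniform variables $U_t$ and fair signs $Z_t$. Set $\widetilde I_t=\mathbf 1(U_t\le\delta)$, and recursively set $I_t=\mathbf 1\{U_t\le\lambda_t(W_1,\dots,W_{t-1})\}$ and $W_t=I_tZ_t$. This gives the right law, and $I_t\le\widetilde I_t$.

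The event $\{W=w\}$ depends only on $U$ and on those $Z_t$ with $w_t\ne0$. Given $(W,U)$, the signs at unavailable timepoints are therefore still independent and centered. If $I_t=1$ for all $t\in S$, then $\widetilde W_S=W_S$. Otherwise $\mathbb E[\widetilde W_S\mid W,U]=0=W_S$. ∎

*Proof of Theorem 3.1(i).* By the lemma, $\beta_S=\mathbb E[g(W)\widetilde W_S]$. The variables $\delta^{-|S|/2}\widetilde W_S$ are orthonormal, so Bessel's inequality gives $\sum_S\delta^{-|S|}\beta_S^2\le\mathbb E[g^2]\le\mathbb E[Y^2]$. Subtract $\beta_\emptyset^2=(\mathbb EY)^2$. In the equality case, $W=\widetilde W$ and $Y$ lies in the span of this orthonormal family. ∎

For a general system, put $F_t=\mathbf 1(\lambda_t>\delta)$ and $\ell(S)=\sum_{t\in S}(1-F_t)$. Define
$$\mu^{[k]}(z)=\mathbb E\Big[Y\sum_Sz_SW_S\,\mathbf 1\{\ell(S)<k\}\Big].\tag{6}$$

**Lemma A.2.** *For every system and $k\ge1$, $\|\mu-\mu^{[k]}\|^2\le\delta^k/(1-\delta)$.*

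*Proof.* Let $\zeta\in\mathbb C$ have modulus $\delta^{-1/2}$, and put $X_t=\zeta^{1-F_t}W_t$. Given $W_1,\dots,W_{t-1}$, the variable $X_t$ has mean zero and $|X_t|^2$ has mean at most one.

Write a multilinear polynomial in $X_1,\dots,X_t$ as $P'+X_tP''$, where $P'$ and $P''$ do not involve $X_t$. Then $\mathbb E|P'+X_tP''|^2\le\mathbb E|P'|^2+\mathbb E|P''|^2$. By induction, $\mathbb E|\sum_Sc_SX_S|^2\le\sum_Sc_S^2$ for all real $c$.

Fix a unit vector $c$ and put $P_l=\sum_Sc_SW_S\mathbf 1\{\ell(S)=l\}$, so that $\sum_Sc_SX_S=\sum_l\zeta^lP_l$. Averaging over the argument of $\zeta$ gives $\sum_l\delta^{-l}\mathbb E[P_l^2]\le1$. The inner product of $\mu-\mu^{[k]}$ with $\sum_Sc_Sz_S$ is $\mathbb E[Y\sum_{l\ge k}P_l]$. By Cauchy–Schwarz, its square is at most
$$\Big(\sum_{l\ge k}\delta^l\Big)\sum_{l\ge k}\delta^{-l}\mathbb E[P_l^2]\le\frac{\delta^k}{1-\delta}.$$
Take the supremum over $c$. ∎

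*Proof of Theorem 3.1(ii).* In $\mathcal P(\delta,s)$, $W_S\ne0$ implies $\ell(S)\ge|S|-s$. So $\mu^{[k]}$ has degree less than $s+k$, and Lemma A.2 applies. ∎

## Appendix B: Proofs of the Upper Bounds

Write $B_k(m)=\binom mk$, $D_k=\binom\Gamma k$ and $q_k(m)=B_k(m)/D_k$. Inside expectations, an omitted argument is $M$.

*Proof of the upper bound in Theorem 4.1.* Use the coupling of Lemma A.1 with $M=\sum_t\widetilde I_t\ge N$, and fix an order $k$. Since $\sum_{|S|=k}W_S^2=B_k(N)$,
$$\sum_{|S|=k}\operatorname{Var}(\hat\beta_S)\le\frac1n\mathbb E\min\{B_k(N),L_k^2\}\le\frac1n\mathbb E\min\{B_k(M),L_k^2\}.$$

Put $\gamma(m)=[1-L_kB_k(m)^{-1/2}]_+$ for $m\ge k$, and $\gamma(m)=0$ otherwise. This function is nondecreasing. By Lemma A.1,
$$\beta_S-\mathbb E\hat\beta_S=\mathbb E[g(W)\gamma(N)W_S]=\mathbb E[g(W)\gamma(N)\widetilde W_S].$$
For sets $S,T$ of size $k$, we have $\mathbb E[\widetilde W_S\widetilde W_T\mid M]=\mathbf 1(S=T)q_k(M)$. Hence every unit vector $(c_S)_{|S|=k}$ satisfies
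$$\sum_Sc_S(\beta_S-\mathbb E\hat\beta_S)\le\mathbb E\Big[\gamma(M)\Big|\sum_Sc_S\widetilde W_S\Big|\Big]\le\mathbb E[\gamma\sqrt{q_k}]=\frac{\mathbb E[\sqrt{B_k}-L_k]_+}{\sqrt{D_k}}.$$
The squared bias and the variance at order $k$ therefore total at most $r_k$. Sum over $k$. ∎

*Proof of (5).* Split the error into an average of martingale differences and an average of conditional biases. Apply the bounds just proved conditionally on the history before each window. The second moment of the first average is at most the sum of the variance terms in (4). By convexity, the squared norm of the second is at most the sum of the bias terms. Now use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

For Theorem 4.3 we use a standard aggregation bound. Suppose $(Z_i,Y_i)$ are i.i.d., $Z$ is uniform on the cube, $|Y|\le1$ and $\mathbb E[Y\mid Z]=\mu(Z)$. For any finite class $\mathcal F$ of functions with values in $[-1,1]$, there is an estimator with
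$$\mathbb E\|\hat\mu-\mu\|^2\le\min_{f\in\mathcal F}\|f-\mu\|^2+\frac{8\log|\mathcal F|}n.\tag{7}$$
Indeed, squared loss on $[-1,1]$ is $1/8$-exp-concave, so exponential weighting has regret at most $8\log|\mathcal F|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Averaging its $n$ predictors and applying Jensen's inequality gives (7).

*Proof of the upper bound in Theorem 4.3.* Implement the fair design by drawing a uniform $Z$ and following regime $Z$. Then $\mathbb E[Y\mid Z]=\mu(Z)$. It remains to find one small class $\mathcal F$ that approximates every surface in $\mathcal P(\delta,s)$.

*Step 1: a random decision tree.* Put $V_t=(1-F_t)W_t$ and $\phi(z,v)=\sum_{|S|<k}z_Sv_S$. Splitting each $S$ in (6) into its predictable and unpredictable parts gives
$$\mu^{[k]}(z)=\mathbb E\Big[g(W)\,\phi(z,V)\prod_t(1+F_tz_tW_t)\Big].$$
The product is the likelihood ratio of the policy that follows $z_t$ when $F_t=1$ and tosses a fair coin otherwise.

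Simulate this policy from a seed $\omega$ consisting of independent uniform variables $U_1,\dots,U_{\Gamma+1}\in(0,1)$ and fair signs $\sigma_t$. Set $I_t=\mathbf 1(U_t\le\lambda_t)$. Set $W_t=I_tz_t$ if $F_t=1$, and $W_t=I_t\sigma_t$ otherwise. Use $U_{\Gamma+1}$ to draw a sign $Y'$ with mean $g(W)$. Then
$$\mu^{[k]}=\mathbb E_\omega T_\omega,\qquad T_\omega(z)=Y'\phi(z,V).$$

For fixed $\omega$, the simulation reads $z_t$ only when $I_tF_t=1$. Every simulated path has positive probability under $\mathbb P$, so at most $s$ coordinates are read. Thus $z\mapsto(Y',V)$ is a decision tree of depth at most $s$, with leaf labels in $\{-1,1\}\times\{-1,0,1\}^\Gamma$.

Let $\mathcal T$ be the set of all functions $Y'\phi(z,V)$ arising from decision trees of this depth with such labels. It does not depend on the system. Padding each tree to depth $s$ and counting labels gives
$$|\mathcal T|\le(2\Gamma\,3^\Gamma)^{2^s}\le\exp(2^{s+1}\Gamma).$$

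*Step 2: few trees suffice.* At each leaf of $T_\omega$, the vector $V$ vanishes on the coordinates that were read. The mean of $T_\omega(z)^2$ over that leaf is therefore $\sum_{|S|<k}V_S^2$. Averaging over uniform $z$ and over $\omega$ restores the law $\mathbb P$ of $W$. Under this law, successive conditioning gives $\mathbb E[V_S^2]\le\delta^{|S|}$. Hence $\mathbb E_\omega\|T_\omega\|^2\le\Lambda_k$.

We now use Maurey's sampling argument (Pisier, 1981). By Lemma A.2, the average $\bar T$ of $m$ independent copies of $T_\omega$ satisfies
$$\mathbb E\|\bar T-\mu\|^2\le\frac{\delta^k}{1-\delta}+\frac{\Lambda_k}m.$$
Some realization satisfies the same bound, and clipping it to $[-1,1]$ cannot increase its error.

*Step 3: aggregation.* Let $\mathcal F$ consist of all clipped averages of $m$ members of $\mathcal T$, and put $b=2^s\Gamma/n$. By (7), the risk is at most $\delta^k/(1-\delta)+\Lambda_k/m+16mb$. For $m=\lceil\sqrt{\Lambda_k/(16b)}\rceil$, the last two terms total at most $8\sqrt{b\Lambda_k}+16b$.

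If $b\Lambda_k\le1/100$, this is at most $10\sqrt{b\Lambda_k}$, because $\Lambda_k\ge1$. Otherwise the claimed bound exceeds one, and $\hat\mu=0$ achieves it. ∎

## Appendix C: A Lower Bound for Every Design

In this appendix only, $M\sim\mathrm{Binomial}(\Gamma-s,\delta)$, $D_k=\binom{\Gamma-s}k$ and $q_k=B_k/D_k$, for $0\le k\le\Gamma-s$.

**Lemma C.1.** *Let $u_k(m)\ge0$ satisfy $\sum_ku_k(m)^2\le1$ for every $m$. Then*
$$\mathcal R_n(\delta,s)\ge\frac{\Psi(u)}e,\qquad\Psi(u)=\sum_k\frac{(\mathbb E[u_k\sqrt{B_k}])^2}{D_k+2^{-s}n\,\mathbb E[u_k^2]}.$$

*Proof.* We use the van Trees argument (Gill and Levit, 1995) in the variance-stabilizing arcsine parametrization of a binary outcome.

*The systems.* Let the first $s$ timepoints always be available. At each later timepoint, let availability be Bernoulli$(\delta)$, independently of the past. Let $M$ count the available timepoints after $s$. There are no other covariates.

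For a set $S$, let $k(S)=|S\setminus[s]|$. Put $w_k(m)=u_k(m)/\sqrt{2^sB_k(m)}$ for $m\ge k$, and $w_k(m)=0$ otherwise. For a real vector $\xi=(\xi_S)$ indexed by subsets of $[\Gamma]$, let $Y$ be a sign with
$$\mathbb E[Y\mid W]=\sin G,\qquad G=\sum_S\xi_S\,w_{k(S)}(M)\,W_S.$$
Each of these systems belongs to $\mathcal P(\delta,s)$. Give the $\xi_S$ independent standard normal priors. For fixed $W$, the variable $G$ is then centered normal with variance $\sum_k2^sB_k(M)w_k(M)^2\le1$. Consequently $\mathbb E_\xi\cos G\ge e^{-1/2}$.

*The derivative of the target.* Fix $S$, and write $k=k(S)$ and $\partial=\partial/\partial\xi_S$. By (1), $\beta_S(\xi)=\mathbb E[W_S\sin G]$, where $W$ has its fair-design law, which does not depend on $\xi$. Since $\mathbb E[W_S^2\mid M]=q_k(M)$,
$$\mathbb E_\xi[\partial\beta_S]\ge e^{-1/2}\,\mathbb E[q_kw_k]=\frac{e^{-1/2}\,\mathbb E[u_k\sqrt{B_k}]}{2^{s/2}D_k}.\tag{8}$$

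*The information.* Fix a design and an estimator, and condition on their external randomness. The data $o$ take finitely many values. The joint density of $(\xi,o)$ is
$$f(\xi,o)=\varphi(\xi)\,\kappa(o)\prod_{i=1}^n\frac{1+Y_i\sin G_i}2,$$
where $\varphi$ is the prior density and $\kappa$ does not depend on $\xi$. Where $f>0$,
$$\frac{\partial f}f=-\xi_S+\sum_{i=1}^n\frac{Y_i\cos G_i}{1+Y_i\sin G_i}\,\partial G_i.$$

Condition on $\xi$, the earlier subjects, and the record $W$ of subject $i$. The $i$th summand then has mean zero and second moment at most $(\partial G_i)^2$. This last quantity depends only on the availability of subject $i$, whose law no design can change. Therefore
$$\mathbb E\Big[\Big(\frac{\partial f}f\Big)^2\Big]\le1+n\,\mathbb E[q_kw_k^2]\le1+\frac{n\,\mathbb E[u_k^2]}{2^sD_k}.\tag{9}$$

*Conclusion.* Let $\hat\beta_S$ be the coefficient of $z_S$ in $\hat\mu$. Integration by parts gives
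$$\sum_o\int(\hat\beta_S-\beta_S)\,\partial f\,d\xi=\mathbb E_\xi[\partial\beta_S].$$
The boundary terms vanish because of the Gaussian factor. Since $f$ is smooth and nonnegative, $\partial f=0$ wherever $f=0$. Cauchy–Schwarz, (8) and (9) now yield
$$\mathbb E(\hat\beta_S-\beta_S)^2\ge\frac1{e\,2^sD_k}\cdot\frac{(\mathbb E[u_k\sqrt{B_k}])^2}{D_k+2^{-s}n\,\mathbb E[u_k^2]}.$$
There are $2^sD_k$ sets with $k(S)=k$. Summing over $S$ bounds the Bayes risk, and hence the maximum risk. ∎

*Completion of the proof of Theorem 4.3.* For the lower bound, take $u_k\equiv1$ and all other $u_l\equiv0$. For the limits, note that $q_k(M)\to\delta^k$ in probability, $0\le q_k\le1$, $D_k\asymp\Gamma^k$ and $\Lambda_k=O(\Gamma^{k-1})$. ∎

## Appendix D: Matching the Bounds in Theorem 4.1

Now $s=0$. The upper bound allows the outcome to be least favorable at every order separately, whereas the orders share a single budget in Lemma C.1. We show that the difference is only a constant factor.

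**Lemma D.1.** *For every event $\mathcal E$ determined by $M$,*
$$r_k\le\big(\mathbb E[\sqrt{q_k}\,\mathbf 1_{\mathcal E}]\big)^2+\frac1n\mathbb E[B_k\mathbf 1_{\mathcal E^c}].$$

*Proof.* Put $v=\sqrt{B_k}\,\mathbf 1_{\mathcal E^c}$. By continuity, there is an $L\ge0$ for which $w=\min(\sqrt{B_k},L)$ has the same mean as $v$. For this $L$, the first term in (4) equals $(\mathbb E[\sqrt{q_k}\mathbf 1_{\mathcal E}])^2$.

Whenever $w<L$, we have $v\le w$. Hence $v^2-w^2\ge2w(v-w)\ge2L(v-w)$. Taking expectations gives $\mathbb E[w^2]\le\mathbb E[v^2]$, which bounds the second term. ∎

**Lemma D.2.** *With the supremum over the arrays $u$ allowed in Lemma C.1,*
$$\rho_n\le\frac{130}{(1-\delta)^2}\sup_u\Psi(u).$$

*Proof.* In the spirit of Pinsker (1980), we obtain a prior and a truncation rule from one optimization problem.

*Step 1: optimality conditions.* Fix $\epsilon>0$. For $a\in[0,\infty)^{\Gamma+1}$, define
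$$C_a(m)=\min_{\eta\ge\epsilon}\Big\{\eta+\frac1n\sum_kB_k(m)\frac{a_k}{a_k+\eta}\Big\}.$$
The objective is strictly convex or strictly increasing in $\eta$. It thus has a unique minimizer $\eta(m)$, and $\eta(m)\le C_a(m)\le\epsilon+2^\Gamma/n$.

The function $\mathbb E[C_a(M)]-n^{-1}\sum_kD_ka_k$ is continuous and tends to $-\infty$ as $|a|\to\infty$. Fix a maximizer $a$, and write $C=C_a$. By the envelope theorem for a unique minimizer, the derivative of $C_a(m)$ in $a_k$ is $n^{-1}B_k(m)\eta(m)/\{a_k+\eta(m)\}^2$, taken from the right if $a_k=0$. The first-order conditions in $a$ and $\eta$ are
$$\mathbb E\Big[\frac{q_k\,\eta}{(a_k+\eta)^2}\Big]\le1,\quad\text{with equality if }a_k>0,\tag{10}$$
$$\frac1n\sum_k\frac{B_k(m)\,a_k}{\{a_k+\eta(m)\}^2}\le1,\quad\text{with equality if }\eta(m)>\epsilon.\tag{11}$$

*Step 2: the prior.* Put $u_k(m)=\sqrt{a_kB_k(m)/n}\,/\{a_k+\eta(m)\}$. This array is allowed, by (11). If $a_k>0$, then (10) gives
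$$D_k+n\,\mathbb E[u_k^2]=\mathbb E\Big[\frac{B_k}{a_k+\eta}\Big],\qquad\text{while}\qquad\mathbb E[u_k\sqrt{B_k}]=\sqrt{\frac{a_k}n}\;\mathbb E\Big[\frac{B_k}{a_k+\eta}\Big].$$
It follows that
$$\Psi:=\Psi(u)=\frac1n\sum_k\mathbb E\Big[B_k\frac{a_k}{a_k+\eta}\Big].\tag{12}$$
Where $\eta(m)>\epsilon$, multiply the equality in (11) by $\eta(m)$ and use $\eta/(a_k+\eta)\le1$. This gives $\mathbb E[\eta]\le\epsilon+\Psi$, and so
$$\mathbb E[C]\le\epsilon+2\Psi.\tag{13}$$

*Step 3: growth of $C$.* The sequence $a_k$ is nonincreasing. Indeed, $q_{k+1}\le q_k$ and $q_k(\Gamma)=1$. If $a_{k+1}>a_k$, the left side of (10) would therefore be strictly smaller at $k+1$ than at $k$, contradicting equality at $k+1$.

For $m<\Gamma$, put $\tau_k=a_k/\{a_k+\eta(m)\}$, which is also nonincreasing in $k$. Pascal's rule gives
$$\sum_kB_k(m+1)\tau_k=\sum_{k\le m}B_k(m)(\tau_k+\tau_{k+1})\le2\sum_kB_k(m)\tau_k.$$
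Hence $C(m+1)\le2C(m)$, so $2^{-m}C(m)$ is nonincreasing.

Tilting the law of $M$ by $2^M$ gives the $\mathrm{Binomial}(\Gamma,\theta)$ law, with $\theta=2\delta/(1+\delta)<1$. Under this law, the nondecreasing function $q_l$ has mean $\theta^l$. A nondecreasing and a nonincreasing function of one variable have nonpositive covariance. Applying this to $q_l(m)$ and $2^{-m}C(m)$, and undoing the tilt, gives
$$\mathbb E[q_l\,\eta]\le\mathbb E[q_l\,C]\le\theta^l\,\mathbb E[C].\tag{14}$$

*Step 4: the truncation rule.* Let $J=\min\{k:a_k\le\eta(M)\}$, with $J=\infty$ if there is no such $k$. Apply Lemma D.1 with $\mathcal E=\{J\le k\}$. On the complement, $a_k/(a_k+\eta)>1/2$. By (12), the variance terms therefore sum to at most $2\Psi$.

For the bias terms, note that $q_k(m)=\prod_{i<k}(m-i)_+/(\Gamma-i)$. The factors are nonincreasing in $i$, so $q_k\le q_Jq_{k-J}$ when $J\le k$. By Cauchy–Schwarz,
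$$\big(\mathbb E[\sqrt{q_k}\,\mathbf 1_{J\le k}]\big)^2\le\mathbb E\Big[\mathbf 1_{J\le k}\,\theta^{(k-J)/2}\,\frac{q_J}\eta\Big]\cdot\mathbb E\big[\mathbf 1_{J\le k}\,\theta^{-(k-J)/2}\,q_{k-J}\,\eta\big].$$

On $\{J=j\}$, we have $1/\eta\le4\eta/(a_j+\eta)^2$. Thus $\mathbb E[\mathbf 1_{J=j}\,q_j/\eta]\le4$ by (10), and the first factor is at most $4/(1-\sqrt\theta)$ for every $k$. By (14), the second factors sum over $k$ to at most
$$\sum_{l=0}^\Gamma\theta^{-l/2}\,\mathbb E[q_l\,\eta]\le\frac{\mathbb E[C]}{1-\sqrt\theta}.$$

Finally, $1-\sqrt\theta\ge(1-\theta)/2\ge(1-\delta)/4$. Together with (13), this gives
$$\rho_n\le2\Psi+\frac{64\,(\epsilon+2\Psi)}{(1-\delta)^2}.$$
Bound $\Psi$ by $\sup_u\Psi(u)$ and let $\epsilon\downarrow0$. ∎

Since $130e<360$, Lemmas C.1 and D.2 prove the lower bound in Theorem 4.1. ∎

## Appendix E: Remaining Proofs

*Proof of Corollary 4.2.* Part (i) follows from (2) and from Theorem 4.3 with $s=0$.

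For (ii), put $b_m=\Pr(M=m)$ and
$$v_{mk}=\frac{b_mB_k(m)}n\min\Big\{1,\frac{nb_m}{D_k}\Big\},\qquad v^*=\max_{k\le m}v_{mk}.$$
Lemma C.1, with $u$ equal to one at a single pair $(k,m)$ and zero elsewhere, gives $\mathcal R_n\ge v^*/(2e)$. Lemma D.1 with $\mathcal E=\{nb_M\le D_k\}$ gives $r_k\le(\Gamma+1)^2v^*$. Hence $\mathcal R_n\le(\Gamma+1)^3v^*$.

The number $b_mB_k(m)/(1+\delta)^\Gamma$ is the multinomial probability of $(k,m-k,\Gamma-m)$ under $\pi$. Stirling's formula, applied uniformly with $m=x\Gamma$ and $k=y\Gamma$, now gives the stated limit.

Both terms in the minimum are continuous and nonnegative. The first vanishes only at $y=\delta/(1+\delta)$ and $x=2y$. At that point,
$$\mathrm{Ent}(y)=\log(1+\delta)-y\log\delta,\qquad\mathrm{KL}(x\|\delta)=2y\log2-\log(1+\delta).$$
Their sum is $y\log(4/\delta)$, which is the claimed threshold. ∎

The next two proofs share a two-point argument. Take i.i.d. Bernoulli$(\delta)$ availability and an event $\mathcal E$ determined by $W$. For $\sigma=\pm1$, let $Y=\sigma$ on $\mathcal E$, and let $Y$ be an independent fair sign otherwise. The two surfaces are $\pm f$, where $f(z)=\mathbb P_z(\mathcal E)$.

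The two data laws agree on the event that no subject falls in $\mathcal E$. By the parallelogram identity, for any Euclidean seminorm $|\cdot|$ and any design with a constant treatment probability,
$$\max_\sigma\mathbb E|\hat\mu-\sigma f|^2\ge|f|^2\{1-n\Pr(\mathcal E)\},\tag{15}$$
where $\Pr(\mathcal E)$ is computed under that design.

*Proof of Proposition 4.4.* For (i), take $\mathcal E=\{N\ge m,\ W_t=I_tz_t\text{ for all }t\}$. Then $f(z)=\Pr(M\ge m)$ and $\mathbb P(\mathcal E)\le2^{-m}$. Apply (15) with the seminorm $|f(z)|$.

For (ii), take any open-loop system, with surface $\mu'$. Let each subject come from this system with probability $\delta$. Otherwise let the subject be never available and have $Y=0$. The resulting surface is $\delta\mu'$, and any experiment on $n$ such subjects can be simulated with at most $n$ open-loop subjects. The proof of Lemma C.1, with $s=\Gamma$ and $u_0=1$, bounds the open-loop risk below by $1/\{e(1+n2^{-\Gamma})\}$. Multiply by $\delta^2$. ∎

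*Proof of Proposition 6.1.* For (i), put $\chi_t=\{\mathbf 1(Z_t=1)-p\}/\sqrt{p(1-p)}$. The products $\chi_S$ form an orthonormal basis under $h_p$.

Run the construction of Lemma A.1 with $Z\sim h_p$, and write $\mathbb E^{(p)}$ for expectation under this law. Given $(W,U)$, the $\chi_t$ at unavailable timepoints are again independent and centered. The coefficient of $\chi_S$ in $\mu$ is therefore
$$\beta_S^{(p)}=\mathbb E^{(p)}[g(W)\chi_S]=\mathbb E^{(p)}[g(W)I_S\chi_S]=\mathbb E^{(p)}[g(W)\widetilde I_S\chi_S].$$
Bessel's inequality gives $\sum_{|S|\ge k}(\beta_S^{(p)})^2\le\delta^k$.

Under the random-rate design, a regime $z$ with $r$ opportunities has probability $\nu(z)=1/\{(\Gamma+1)\binom\Gamma r\}$. Hence $h_p/\nu\le\Gamma+1$. The estimator $\mathbb P_n[(h_p/\nu)(Z)\,YI_S\chi_S]$ is thus unbiased for $\beta_S^{(p)}$, with variance at most $(\Gamma+1)\delta^{|S|}/n$. Use it for $|S|<k$, and use zero for the other coefficients.

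For (ii), take
$$\mathcal E=\Big\{N\ge\delta\Gamma/2,\ \ \Big|N^{-1}\sum_tA_t-p\Big|\le|p-p_0|/2\Big\}.$$
By the law of large numbers, $\|f\|_{(p)}\ge\sum_zh_p(z)\mathbb P_z(\mathcal E)\to1$. Under treatment probability $p_0$, Hoeffding's inequality gives $\Pr(\mathcal E)\le2e^{-\delta\Gamma(p-p_0)^2/4}$. So (15) bounds the risk below by $1-o(1)$. The estimator $\hat\mu=0$ has risk at most one. ∎
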